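\documentclass[technote]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{On the Dictionary Size and Sample Complexity of Learning with Kernel Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This brief determines how many examples are needed to control the generalization gap of a network with kernel activation functions (KAFs). A KAF is a trainable combination of $D$ Gaussians. For networks with bounded parameters, Cirillo \emph{et al.} obtained a stability guarantee for stochastic gradient descent (SGD), based on smoothness constants that are powers of $D$. Within their assumptions, and for fixed width, we prove upper and lower bounds on the uniform generalization gap that match up to a constant factor, jointly in the dictionary size, the bandwidth and the depth. At a fixed bandwidth, the sample complexity is of order $\log D/\log\log D$ with one hidden layer, and of order $q^3\log D$ with $2\le q\le\log D$ hidden layers. The growth is cubic because later layers reveal components of an activation function that a shallow network cannot use. When the bandwidth follows the usual rule of thumb, the sample complexity is $q^2D\log D$ for $q\ge2$, which exceeds the number of parameters. A final example shows that SGD itself attains the bound for one hidden layer and fixed bandwidth.
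\end{abstract}

\begin{IEEEkeywords}
Generalization, sample complexity, lower bounds, kernel activation functions, stochastic gradient descent.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:int}

The number of parameters of a neural network (NN) is often a poor guide to its generalization \cite{zhang2017}. This matters in particular when the activation functions are learned, since the designer can then add any number of parameters without adding a neuron. A kernel activation function (KAF) \cite{scardapane2019} is an expansion over a dictionary of $D$ Gaussians with inverse bandwidth $\gamma$, and a NN built from KAFs is called a Kafnet. Similar expansions are used in Gaussian Kolmogorov--Arnold networks (KANs) \cite{noorizadegan2026}. It was observed informally in \cite{scardapane2019} that $\gamma$ affects the effective number of parameters.

Cirillo \emph{et al.} \cite{cirillo2019} studied Kafnets with bounded parameters through the stability of stochastic gradient descent (SGD) \cite{hardt2016}. Their Lipschitz and smoothness constants are powers of $\gamma D^4$, and for large dictionaries and given step sizes the resulting guarantee covers only about one pass over the data. Later works examined the tightness of \cite{hardt2016} on specially designed losses \cite{zhang2021}, and analyzed gradient descent on two-layer KANs \cite{wang2026}. Norm-based bounds for deep KANs \cite{zhangzhou2024} do not depend on the training time, but they are polynomial in the $\ell_1$ norm of the coefficients, which can be as large as $D$ under the assumptions of \cite{cirillo2019}.

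The closest upper bounds come from kernel methods. Belkin \cite{belkin2018} proved that balls in the native space of a smooth radial kernel have polylogarithmic fat-shattering dimension, which covers a single KAF with frozen input weights. For a narrow Kafnet with $q$ hidden layers and fixed $\gamma$, the sharp covering numbers of Gaussian balls \cite{kuhn2011,steinwart2019} can be composed layer by layer, giving a sample complexity of at most $\mathcal{O}(q^3\log^2D/\log(q\log D))$. The closest lower bounds are the bit-extraction constructions of \cite{bartlett1998,bartlett2019}, which concern fixed activation functions and give order $q^2$ at fixed width. These results leave open how the sample complexity of Kafnets depends on $D$, $\gamma$ and $q$.

\subsubsection*{Contributions of the paper}
We determine this dependence up to a constant factor, for networks of fixed width and any depth. Our main contribution is a lower bound. It combines bit extraction with a memory that stores numbers in exponentially small components of the KAFs, and recovers them exactly in later layers. The matching upper bound improves the covering estimate above by a factor $\log D$ for $q=1$, and $\log D/\log\log D$ for $q\ge 2$. It rests on approximating the entire network by one rational function of low degree. Together, the two bounds identify the best guarantee that the assumptions of \cite{cirillo2019} can give uniformly over the parameters. For one hidden layer and fixed $\gamma$, we also prove that no analysis specific to SGD can lower the required sample size, if it is to hold for all training times.

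\subsubsection*{Organization of the paper}
Section~\ref{sec:prel} collects the definitions and the known results that we use, and Section~\ref{sec:kaf} fixes the model. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:proof} proves the main theorem, and Section~\ref{sec:sgd} contains the example for SGD. Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}
\label{sec:prel}

We consider inputs $\vc{x}\in[-1,1]^m$ and labels $y\in\{-1,1\}$. A NN with parameters $\vc{w}\in\W$ produces a score $f(\vc{w};\vc{x})$, the difference of its two logits. Its cross-entropy loss is $l(yf)$, where $l(z)=\log(1+e^{-z})$. As in \cite{hardt2016}, generalization is measured with a loss of fixed range, and we take $\bar l\triangleq\min\{l,2\}$. For a distribution $p$ and an i.i.d.\ sample $S$ of size $n$, let
\begin{align*}
R[\vc{w}]&\triangleq\E_p\,\bar l(yf(\vc{w};\vc{x})),\\
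R_S[\vc{w}]&\triangleq\frac1n\sum_{i=1}^n\bar l(y_if(\vc{w};\vc{x}_i)).
\end{align*}

\begin{definition}
The uniform generalization gap is
\[
U_n\triangleq\sup_p\ \E_S\sup_{\vc{w}\in\W}\big|R[\vc{w}]-R_S[\vc{w}]\big|.
\]
\end{definition}

\noindent It bounds the expected generalization error of every algorithm with output in $\W$, after any number of steps.

\begin{definition}
Points $\vc{x}_1,\dots,\vc{x}_M$ are shattered with margin $1/2$ if, for every $\vc{y}\in\{-1,1\}^M$, some $\vc{w}\in\W$ satisfies $y_if(\vc{w};\vc{x}_i)\ge1/2$ for all $i$. The pseudo-dimension of a class of functions is the largest $M$ for which there are points $\vc{x}_i$ and thresholds $t_i$ such that the tests $f(\vc{x}_i)>t_i$ have all $2^M$ outcomes.
\end{definition}

\noindent We say that a rational map has degree at most $\delta$ if its components can be written as $p_i/p_0$, with polynomials of degree at most $\delta$ and $p_0>0$ everywhere. Such degree bounds multiply when maps are composed, and add when their components are listed together.

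\begin{theorem}[{Warren; see \cite[Thm.~8.3]{anthony1999}}]
\label{thm:warren}
If $f(\cdot\,;\vc{x})$ is, for each $\vc{x}$, rational of degree at most $\delta$ in $P$ parameters, then the class has pseudo-dimension at most $2P\log_2(12\delta)$.
\end{theorem}

\begin{theorem}[{Haussler, Dudley; see \cite[Thms.~2.6.7, 2.14.1]{vaart1996}}]
\label{thm:dudley}
A class of $[0,2]$-valued functions of pseudo-dimension at most $M\ge1$ has $\epsilon$-covers of log-cardinality $\mathcal{O}(M\log(e/\epsilon))$ in every empirical $L_2$ norm, for $\epsilon\le1$. If a $[0,2]$-valued class has such covers of log-cardinality $\mathcal{H}(\epsilon)$, its expected uniform deviation is $\mathcal{O}\big(n^{-1/2}\int_0^1\sqrt{1+\mathcal{H}(\epsilon)}\,d\epsilon\big)$.
\end{theorem}

\begin{theorem}[Forster \cite{forster2002}]
\label{thm:forster}
A real matrix whose signs form a Hadamard matrix of order $2^M$ has rank at least $2^{M/2}$.
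\end{theorem}

\noindent We also use two classical facts \cite{devore1993}. By Jackson's theorem, a $K$-Lipschitz function on a fixed interval is within $\mathcal{O}(K/\nu)$ of a polynomial of degree $\nu$, and the same holds for periodic functions and trigonometric polynomials. By Bernstein's inequality, a trigonometric polynomial $g$ with frequencies in $[-\Omega,\Omega]$ satisfies $\|g^{(j)}\|_\infty\le\Omega^j\|g\|_\infty$, and hence $|g(s+\mathrm{i}t)|\le e^{\Omega|t|}\|g\|_\infty$.

\section{Kernel activation functions}
\label{sec:kaf}

We use the dictionary range of the experiment in \cite{cirillo2019}, namely $d_k=-3+(k-1)\Delta$ for $k=1,\dots,D$, with $\Delta=6/(D-1)$.

\begin{definition}
A \textbf{kernel activation function} \cite{scardapane2019} is a function
\[
a(s)=\sum_{k=1}^D\alpha_k\,\kappa(s,d_k),\qquad \kappa(s,d)=e^{-\gamma(s-d)^2}.
\]
We write $\|a\|_*\triangleq\max_k|\alpha_k|$, and call $a$ \emph{admissible} if $\|a\|_*\le1$.
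\end{definition}

A Kafnet has $q$ fully connected hidden layers of $h$ neurons. Each neuron applies its own KAF to an affine function of the previous layer, and a last affine layer gives the two logits. The set $\W$ is the box in which all weights, biases and mixing coefficients lie in $[-1,1]$. We take
\begin{equation}
1\le\gamma\le\frac1{4\Delta^2},\qquad\rho\triangleq\frac{1}{\Delta\sqrt\gamma}\ge2 .
\label{eq:range}
\end{equation}
The quantity $\rho$ counts the dictionary elements within one bandwidth. The range \eqref{eq:range} contains both the value $\gamma=1$ used in \cite{cirillo2019} and the rule of thumb $\gamma=1/(6\Delta^2)$ of \cite{scardapane2019}.

These networks satisfy all six conditions of \cite[Thm.~3]{cirillo2019}, with $Q=q+1$ and, once $D\ge h$, $H=D$. That theorem gives Lipschitz and smoothness constants $L$ and $\beta$, with both $L^2$ and $\beta$ of order $Q(\gamma D^4)^{2q}$. For $T$ steps of size $\mu/t$, the stability bound derived from them is
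\begin{equation}
\frac{1+1/(\beta\mu)}{n-1}\,(2\mu L^2)^{\frac1{\beta\mu+1}}\,T^{\frac{\beta\mu}{\beta\mu+1}},
\label{eq:old}
\end{equation}
which tends to $T/(n-1)$ as $D$ grows.

\section{Sample complexity of Kafnets}
\label{sec:main}

The results are expressed through the function
\[
N(\Lambda)\triangleq\min\left\{D,\ \frac{\Lambda}{\log\big(1+\sqrt{\Lambda/\gamma}\big)}\right\},\qquad\Lambda>0 .
\]
It will turn out to count the degrees of freedom of a KAF that are visible at relative precision $e^{-\Lambda}$.

\begin{theorem}[Sample complexity of Kafnets]
\label{thm:main}
Fix $m\ge3$ and $h\ge6$. There are positive constants $c,C,D_0$, depending only on $m$ and $h$, with the following property. For $D\ge D_0$, $q\ge1$ and $\gamma$ as in \eqref{eq:range}, define
\[
n^\star\triangleq\begin{cases}
N(\log\rho), & q=1,\\
q^2\,N(q\log D)\,\log(\gamma\log D), & q\ge2 .
\end{cases}
\]
Then:
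\begin{enumerate}
\item the Kafnets in $\W$ shatter at least $c\,n^\star$ points with margin $1/2$;
\item for every $n\ge1$,
\[
c\min\{1,\sqrt{n^\star/n}\}\le U_n\le C\min\{1,\sqrt{n^\star/n}\}.
\]
\end{enumerate}
For $0<\gamma<1$, the upper bound holds with the value of $n^\star$ at $\gamma=1$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

\begin{table}[t]
\caption{Order of $n^\star$ as $D\to\infty$}
\label{tab:rates}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Bandwidth & $q=1$ & $2\le q\le\log D$\\
\hline
$\gamma$ fixed & $\log D/\log\log D$ & $q^3\log D$\\
$\gamma=D^\theta$, $0<\theta<2$ & $\sqrt{\gamma\log D}$ & $q^{5/2}\sqrt\gamma\,\log^{3/2}D$\\
$\gamma=1/(6\Delta^2)$ & $D$ & $q^2D\log D$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:rates} lists three regimes. At a fixed bandwidth and depth, the dictionary can be exponentially large in the sample size. Under the rule of thumb every coefficient counts, and in a deep network it can store order $q\log D$ labels. The value $n^\star$ for $q\ge2$ is the product of three factors: $q$ layers, $N(q\log D)$ usable numbers per layer, and $q\log(\gamma\log D)$ readable bits per number. The dependence of the second factor on $q$ has no counterpart for fixed activation functions.

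Part 1 limits every learning algorithm. Put the uniform distribution on the shattered points and label them at random. If $n\le cn^\star/2$, at least half of the points are unseen. Hence any algorithm has expected test error at least $1/4$ on some distribution that a Kafnet in $\W$ classifies perfectly. The last assertion of the theorem shows that the condition $\gamma H^2\ge1$, proposed in \cite{cirillo2019} as a guideline, is not needed for generalization within $\W$.

The second result concerns SGD on the cross-entropy $l$. All parameters are trained, the indices $i(t)$ are independent and uniform, and the constraints are enforced by Euclidean projection:
\begin{equation}
\vc{w}_{t+1}=\Pi_\W\Big(\vc{w}_t-\frac\mu t\nabla_{\vc{w}}\, l\big(y_{i(t)}f(\vc{w}_t;\vc{x}_{i(t)})\big)\Big).
\label{eq:sgd}
\end{equation}

\begin{theorem}[SGD attains the bound]
\label{thm:sgd}
Let $q=1$, and fix $m$, $h$ and $\gamma\ge1$. There is $c>0$ such that, for all large $D$, there are a distribution and an initial point $\vc{w}_1\in\W$ with the following property. If $n\le c\log D/\log\log D$, then for every sufficiently small $\mu>0$,
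\[
\liminf_{T\to\infty}\ \E\big[R[\vc{w}_T]-R_S[\vc{w}_T]\big]\ge c .
\]
The same holds if both risks are computed with $l$ instead of $\bar l$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:sgd}.
\end{proof}

\noindent Thus, in this setting, order $\log D/\log\log D$ examples are necessary and sufficient for SGD to have a small gap at all training times.

\section{Proof of the main theorem}
\label{sec:proof}

\subsection{Notation and outline of the proof}
The letters $c$ and $C$ denote positive constants that depend only on $m$ and $h$, and may change from line to line. We assume throughout that $D$ is large, and set $\eta\triangleq1/100$. The function $N$ is nondecreasing, and
\[
N(t\Lambda)\le tN(\Lambda)\ \ (t\ge1),\qquad N(\Lambda)\ge\min\{D,\sqrt{\gamma\Lambda}\}.
\]
Put $N_0\triangleq N(\log\rho)$. Since $\rho\sqrt\gamma=(D-1)/6$ and $\rho\ge2$, we have $\sqrt{\gamma\log\rho}\le D$ and $\log D\le C\gamma\log\rho$. Therefore
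\begin{equation}
N_0\ge\sqrt{\gamma\log\rho},\qquad\gamma\log D\le CN_0^4 .
\label{eq:N0}
\end{equation}
In particular, $N_0$ is large when $D$ is, uniformly in $\gamma$.

Lemmas~\ref{lem:rank}--\ref{lem:newton} replace a Kafnet by a rational function with few parameters and low degree. Lemmas~\ref{lem:poly} and~\ref{lem:approx} go in the opposite direction, and build KAFs of prescribed shape with small coefficients. Sections~\ref{sec:upper} and~\ref{sec:lower} deduce the two bounds.

\subsection{Some intermediate results}

\begin{lemma}
\label{lem:rank}
For $\Lambda\ge1$ there is a subspace $V\subseteq\R^D$ of dimension at most $CN(\Lambda)$ with the following property. Every admissible KAF is within $\rho e^{-\Lambda}$, uniformly on $\R$, of a KAF with coefficients $\alpha'\in V$ satisfying $\|\alpha'\|_1\le D$.
\end{lemma}
\begin{proof}
Let $r=\sqrt{\Lambda/\gamma}$, $\theta=\min\{1/2,3/r\}$ and $\nu=\lceil8\Lambda/\log(1/\theta)\rceil$. Partition $[-3,3]$ into $\lceil6/r\rceil$ equal intervals $J$. Each has half-length at most $\theta r$. Let $d_J$ be its center and $D_J$ its number of dictionary elements. For real $s$ and complex $d$ with $|d-d_J|\le r$,
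\[
|\kappa(s,d)|\le e^{3\Lambda-\gamma(s-d_J)^2/2}.
\]
By Cauchy's estimate, on $J$ the function $\kappa(s,\cdot)$ differs from a polynomial of degree less than $\nu$ by at most $2\theta^\nu$ times this bound.

Let $V$ consist of the vectors that, on each $J$, are polynomials in $d_k$ of degree less than $\nu$. Let $\alpha'$ be the orthogonal projection of $\alpha$ on $V$. On each $J$, both $\alpha'$ and $\alpha-\alpha'$ have $\ell_2$ norm at most $\sqrt{D_J}$, hence $\ell_1$ norm at most $D_J$. Since $\alpha-\alpha'$ annihilates the polynomials, the two KAFs differ by at most
\begin{align*}
2\theta^\nu e^{3\Lambda}\sum_JD_Je^{-\gamma(s-d_J)^2/2}
&\le2\theta^\nu e^{4\Lambda}\sum_ke^{-\gamma(s-d_k)^2/4}\\
&\le10\rho e^{-4\Lambda}\le\rho e^{-\Lambda}.
\end{align*}
Finally, $\dim V\le\min\{D,\lceil6/r\rceil\nu\}$. The second entry is at most $C\Lambda/r$ if $r\le6$, and at most $1+8\Lambda/\log(r/3)$ otherwise. Both expressions are at most $C\Lambda/\log(1+r)$.
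\end{proof}

The next lemma adapts the approximation of $e^{-u}$ by reciprocals of Taylor polynomials \cite{cody1969}.

\begin{lemma}
\label{lem:rational}
Let $\Lambda\ge1$, $\nu=\lceil C(\gamma+\Lambda)\rceil$ with $C$ large, and $E(u)=\sum_{j=0}^\nu u^j/j!$. For all $s\in\R$ and $|d|\le3$,
\[
\Big|\kappa(s,d)-e^{-\gamma d^2}\frac{E(2\gamma sd)}{E(\gamma s^2)}\Big|\le e^{-\Lambda}.
\]
\end{lemma}
\begin{proof}
Put $u=\gamma s^2$ and $v=2\gamma sd$, so that $|v|\le6\sqrt{\gamma u}$. It suffices to compare $e^v/e^u$ with $E(v)/E(u)$. On $[-\nu/20,\nu/20]$ we have $|E-\exp|\le7^{-\nu}$. If $u\le\nu/20$, then also $|v|\le\nu/20$, and the ratios differ by at most $7^{-\nu}(1+e^{\nu/20})$. If $u>\nu/20$, then $E(u)\ge e^{\nu/20}/2$. The Cauchy--Schwarz inequality gives $|E(v)|\le e^{18\gamma}\sqrt{E(u)}$, and similarly $e^v\le e^{18\gamma+u/2}$. Both ratios then have modulus at most $2e^{18\gamma-\nu/40}$.
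\end{proof}

To approximate $q$ layers by substitution, Lemma~\ref{lem:rational} would be needed with $\Lambda$ of order $q\log D$. The logarithm of the degree would then contain a term $q\log q$. We remove it by computing the hidden states coarsely and correcting all of them at once with Newton's method. Refining an approximate trajectory in this way is familiar from numerical shadowing \cite{grebogi1990}.

\begin{lemma}
\label{lem:newton}
Let $G=D^4$ and $b=2^j$. Consider at most $b$ consecutive hidden layers, with weights and biases in $[-1,1]$, with $\|\alpha\|_1\le D$ at each neuron, and with input $\|\vc{z}_0\|_\infty\le2D$. There is a rational map of $\vc{z}_0$ and the parameters that approximates all their outputs $\vc{z}_1,\vc{z}_2,\dots$ within $G^{-8b}$. Its degree is at most $\delta_j$, where $\log\delta_j\le Cb\log(\gamma\log D)$.
\end{lemma}
\begin{proof}
We use sup norms, and write $\vc{z}_i=\Phi_i(\vc{z}_{i-1})$. The KAFs satisfy $|a|\le D$, $|a'|\le D\sqrt\gamma$ and $|a''|\le2D\gamma$. Hence $\|\Phi_i\|\le D$, the Jacobians satisfy $\|\Phi_i'\|\le G/4$, and
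\[
\|\Phi_i(\vc{z}+\vc{e})-\Phi_i(\vc{z})-\Phi_i'(\vc{z})\vc{e}\|\le(G/4)\|\vc{e}\|^2 .
\]
The denominator in Lemma~\ref{lem:rational} does not depend on $d$, and $\partial_s\kappa=-2\gamma(s-d)\kappa$. On $\|\vc{z}\|\le2D$, the maps $\Phi_i$ and $\Phi_i'$ are therefore within $G^{-20b}$ of rational maps $A_i$ and $B_i$, of degree at most $Cb\gamma\log D$ in $\vc{z}$ and the parameters. This proves the case $b=1$.

Assume the claim for $b$, and take at most $2b$ layers. Apply the claim to the first $b$ layers, and then to the remaining ones, starting from the approximate state. This gives states $\tilde{\vc{z}}_i$ of joint degree at most $(\delta_j+1)^2$, with error at most $(G^b+1)G^{-8b}\le G^{-6b}$.

Given any states $\tilde{\vc{z}}_i$ with error at most $\epsilon\in[G^{-10b},1]$, set $\vc{z}_0^+=\tilde{\vc{z}}_0=\vc{z}_0$ and
\[
\vc{z}_i^+=A_i(\tilde{\vc{z}}_{i-1})+B_i(\tilde{\vc{z}}_{i-1})(\vc{z}_{i-1}^+-\tilde{\vc{z}}_{i-1}).
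\]
Expanding $\Phi_i(\vc{z}_{i-1})$ around $\tilde{\vc{z}}_{i-1}$ gives
\[
\|\vc{z}_i^+-\vc{z}_i\|\le(G/2)\big(\|\vc{z}_{i-1}^+-\vc{z}_{i-1}\|+\epsilon^2\big),
\]
so the new error is at most $G^{2b}\epsilon^2$. Two such corrections reduce $G^{-6b}$ to $G^{-10b}$ and then to $G^{-18b}\le G^{-8(2b)}$.

The maps $A_i,B_i$ have joint degree at most $Cb^2\gamma\log D$. The new states are polynomials of degree at most $2b+1$ in their values and the old states. So one correction multiplies the degree by at most $Cb^3\gamma\log D$, and we may take
\[
\log\delta_{j+1}\le2\log\delta_j+C\big(j+\log(\gamma\log D)\big).
\]
Dividing by $2^{j+1}$ and summing over $j$ proves the bound.
\end{proof}

\begin{lemma}
\label{lem:poly}
There is a constant $C_1\ge1$ with the following property. Let $\gamma\le K\le D/C_1$, $0<|w|\le1$, $|b|\le1$, and let $g:[-2,2]\to[-1,1]$ be $K$-Lipschitz. Then some KAF satisfies $|a(wt+b)-g(t)|\le\eta$ for $|t|\le2$, and
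\[
\|a\|_*\le\frac1D\Big(\frac{2K}{\gamma|w|}\Big)^{C_1K}.
\]
\end{lemma}
\begin{proof}
Let $\nu=2\lceil CK\rceil$ with $C$ large. For $C_1$ large, there is a multiple $\delta$ of $\Delta$ in $[1/(2\nu),1/\nu]$. Fix a dictionary element $d\in[0,1]$. Then $d+j\delta$ is in the dictionary for $0\le j\le\nu$. With $s=wt+b$, $\chi=2\gamma\delta w$ and $\zeta=e^{\chi t}$,
\begin{equation}
\kappa(s,d+j\delta)=\kappa(s,d)\,\lambda_j\,\zeta^j,
\label{eq:monomial}
\end{equation}
where $\lambda_j=e^{2\gamma j\delta(b-d)-\gamma j^2\delta^2}\ge e^{-5\gamma}$.

Change variable to $\xi=(\zeta-1)/\chi$. Since $|\chi|\le1/100$, the interval $|t|\le2$ is mapped into $[-3,3]$. The inverse $t(\xi)$ is analytic on the disc $|\xi|\le6$, with $|t|\le7$ and $|t'|\le2$. Extend $g$ by constants. Jackson's theorem gives a polynomial $p_1(\xi)$ of degree $\nu/2$ within $\eta/3$ of $g(t(\xi))$ on $[-3,3]$. The function $1/\kappa(s,d)$ is bounded by $e^{81\gamma}$ on the disc. Its Taylor polynomial $p_2(\xi)$ of degree $\nu/2$ thus has error at most $e^{81\gamma}2^{-\nu/2}\le\eta/3$ on $[-3,3]$. Consequently $\kappa(s,d)p_1p_2$ is within $\eta$ of $g$.

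The polynomial $p_1p_2$ is bounded by $4e^{81\gamma}$ on $[-3,3]$, and $\gamma\le\nu$. Expanding it in Chebyshev polynomials shows that its coefficients have absolute sum at most $C^\nu$. Substitute $\xi=(\zeta-1)/\chi$, where $|\chi|\ge\gamma|w|/\nu$, and use \eqref{eq:monomial}. This gives a KAF with at most $\nu+1$ nonzero coefficients, each bounded by $(C\nu/(\gamma|w|))^\nu$.

Finally, average over the choices of $d$, of which there are at least $D/7$. Each dictionary element is used by at most $\nu+1$ choices. The coefficient bound is therefore multiplied by $7(\nu+1)/D$, and the claim follows because $2K/(\gamma|w|)\ge2$.
\end{proof}

For narrow kernels we use Poisson summation instead, as is standard in Gaussian quasi-interpolation \cite{mazya1996}.

\begin{lemma}
\label{lem:approx}
There is $c_1>0$ such that the following hold whenever $1\le K\le c_1N(\Lambda)$.
\begin{enumerate}
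\item[(a)] Every $K$-Lipschitz $g:[-2,2]\to[-1,1]$ is within $\eta$ of a KAF with $\|a\|_*\le e^\Lambda/\rho$. If $g$ is even or odd, the KAF can be chosen with the same parity.
\item[(b)] Let $K$ be an integer, and $t_k=k/(4K)$ for $1\le k\le K$. For every $\vc{v}\in\R^K$ there is an odd KAF with $a(t_k)=v_k$,
\[
\sup_{[-2,2]}|a|\le2\|\vc{v}\|_\infty,\qquad\|a\|_*\le2\|\vc{v}\|_\infty e^\Lambda/\rho .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) With $r=\sqrt{\Lambda/\gamma}$ we have $N(\Lambda)/\gamma\le r^2/\log(1+r)\le r(1+r)$. Hence $K\log(1+K/\gamma)\le2c_1\Lambda$, and it suffices to obtain
\begin{equation}
\|a\|_*\le\rho^{-1}\exp\big(CK\log(1+K/\gamma)\big).
\label{eq:cost}
\end{equation}
Let $\Omega=C_2K$, with $C_2$ a large constant. If $\Omega\ge\gamma$, apply Lemma~\ref{lem:poly} with Lipschitz constant $\Omega$, $w=1$ and $b=0$. This gives \eqref{eq:cost}, since $\rho\le D$.

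Suppose that $\Omega<\gamma$. Extend $g$ periodically by reflection, and take a real trigonometric polynomial $g_1$ within $\eta/2$ of it, with frequencies in $[-\Omega,\Omega]$. Define
\[
u=\sum_{j\ge0}\frac{(-1)^jg_1^{(2j)}}{j!\,(4\gamma)^j},\qquad\alpha_k=\frac{u(d_k)}{\sqrt\pi\rho}.
\]
Thus $u$ is obtained by multiplying the component of frequency $\omega$ by $e^{\omega^2/(4\gamma)}$. Bernstein's inequality gives $\|u\|_\infty\le e^{\Omega^2/(4\gamma)}\|g_1\|_\infty$, which implies \eqref{eq:cost}.

To bound the error, extend $d_k$ and $\alpha_k$ to all $k\in\mathbb{Z}$. Poisson summation, applied to each frequency, gives
\begin{multline*}
\sum_{k\in\mathbb{Z}}\alpha_k\kappa(s,d_k)\\
=\sum_{j\in\mathbb{Z}}e^{-\pi^2\rho^2j^2}e^{2\pi\mathrm{i}j(s-d_1)/\Delta}\,g_1\Big(s+\frac{\mathrm{i}\pi j}{\gamma\Delta}\Big).
\end{multline*}
The term $j=0$ is $g_1(s)$. For small $c_1$ we have $\Omega\le\pi/(2\Delta)$, so each other term has modulus at most $2e^{-\pi^2\rho^2j^2/2}$. Their sum is below $\eta/4$, because $\rho\ge2$. For $|s|\le2$, the added grid points are at distance at least $1$ from $s$. Their total contribution is at most $2e^{-\gamma}\|u\|_\infty\le4e^{-3\gamma/4}$, which is below $\eta/4$ since $\gamma>C_2$. This proves the approximation. As the dictionary is symmetric, we may pass to the even or odd part of the KAF.

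(b) Divide $c_1$ by $8$. The odd piecewise linear interpolant of $\vc{v}/\|\vc{v}\|_\infty$, extended by constants, is $8K$-Lipschitz. Part (a) thus fits $\vc{v}$ with a residual of at most $\eta\|\vc{v}\|_\infty$. Repeat on the residual and sum the resulting geometric series.
\end{proof}

\subsection{The upper bound}
\label{sec:upper}
Let $0<\epsilon\le1$ and $\ell=\log(e/\epsilon)$. We show that all Kafnets in $\W$ are uniformly within $\epsilon$ of a class of pseudo-dimension at most $Cn^\star\ell^2$. This suffices. Indeed, $\bar l$ is monotone and $1$-Lipschitz, so Theorem~\ref{thm:dudley} gives $2\epsilon$-covers of the loss class of log-cardinality $Cn^\star\ell^3$, and then $U_n\le C\sqrt{n^\star/n}$. Also, $U_n\le2$.

Let $q\ge2$. Apply Lemma~\ref{lem:rank} at every neuron, with $\Lambda=9q\ell\log D$. The layers are $G/4$-Lipschitz, so the score changes by at most $2hG^qe^{-\Lambda}\le\epsilon/2$. The new networks have $P\le Cq\ell N(q\log D)$ parameters. Next apply Lemma~\ref{lem:newton} with $q\ell\le b<2q\ell$. With a further error of at most $\epsilon/2$, the score becomes a rational function of degree $\delta$, where $\log\delta\le Cq\ell\log(\gamma\log D)$. Theorem~\ref{thm:warren} gives the claim.

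For $q=1$, Theorem~\ref{thm:warren} would lose a logarithm, so we use that most parameters enter linearly. Apply Lemma~\ref{lem:rank} with $\Lambda=\log(4h\rho/\epsilon)$, and Lemma~\ref{lem:rational} with accuracy $\epsilon/(4hD)$. Absorb the output weights into the mixing coefficients. The approximate score is $p_1/p_0$, where $p_0>0$ depends only on the input and the $k=h(m+1)$ weights and biases of the hidden layer. The numerator is affine in the remaining $P\le C\ell N_0$ parameters. By \eqref{eq:N0}, both polynomials have degree at most $\delta\le C\ell N_0^4$ in the first $k$ parameters.

Suppose that $M$ threshold tests have all outcomes. After a small increase of the thresholds, we obtain polynomials $g_1,\dots,g_M$ in the parameters, of the same form as $p_1$, that take each strict sign pattern $\sigma$ at some point $\vc{w}_\sigma$. Consider the matrix with entries $\prod_{i\in I}g_i(\vc{w}_\sigma)$, indexed by $I\subseteq\{1,\dots,M\}$ and $\sigma$. Its signs form a Hadamard matrix. Its rank is at most the dimension of any space of polynomials containing all these products. Theorem~\ref{thm:forster} gives
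\[
2^{M/2}\le\binom{M+P}{P}(M\delta+1)^k\le8^P\Big(\frac87\Big)^M(M\delta+1)^k .
\]
Since $8/7<\sqrt2$, we conclude that $M\le C(P+\log\delta)\le C\ell N_0$.

Finally, let $\gamma<1$. The proof of Lemma~\ref{lem:rank} applies with $D$ in place of $\rho$, and its dimension bound $\lceil6/r\rceil\nu$ is no larger than at $\gamma=1$. Lemmas~\ref{lem:rational} and~\ref{lem:newton} hold with the degrees used at $\gamma=1$. Since $\rho=(D-1)/6$ at $\gamma=1$, the same upper bound follows.

\subsection{The lower bound}
\label{sec:lower}
For $q=1$, Lemma~\ref{lem:approx}(b) with $\Lambda=\log\rho$ gives admissible KAFs taking arbitrary values $\pm1/2$ at $\lfloor c_1N_0\rfloor$ points. This proves part 1 in that case.

For $q\ge2$ the network consists of a memory followed by a decoder, as in \cite{bartlett1998,bartlett2019}. Two input coordinates select a stored number, and the third selects one of its bits. Every signal below is a signed sum of neurons of one layer, so it can be passed on with weights in $\{0,\pm1\}$. Unused neurons are set to zero.

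\subsubsection*{Four activation functions}
Put
\[
\epsilon=N_0^{-3/4},\qquad\tau=N_0^{-1/4},\qquad B=\lfloor\tfrac14\log_2N_0\rfloor .
\]
By \eqref{eq:N0}, $B\ge c\log(\gamma\log D)$. Assign to the words $\omega\in\{0,1\}^B$ distinct codes $e(\omega)\in8\epsilon B\cdot\{0,\dots,2^B-1\}$. The numbers $e(\omega)+8\epsilon k$, for $1\le k\le B$, are then distinct multiples of $8\epsilon$ in $[0,\tau/2]$.

Lemma~\ref{lem:approx}(a), with $\Lambda=\log\rho$, gives admissible KAFs that are within $\eta$ of the following targets on $[-2,2]$. Each target extends to a $2/\epsilon$-Lipschitz function, and $2/\epsilon\le c_1N_0$.
\begin{itemize}
\item The KAF $\phi$ is even, with target $\frac12\cos(\pi s/\epsilon)$.
\item The target of $\psi$ equals the bit $\omega_k$ within $2\epsilon$ of $e(\omega)+8\epsilon k$, and equals $0$ for $s\le-1/8$.
\item The target of $\theta$ equals $0$ for $s\le1/4$ and $1$ for $s\ge1/2$.
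\end{itemize}
The map $\phi$ sends $[-1,1]$ into itself, and the image of each subinterval of length $2\epsilon$ contains $[-0.49,0.49]$. Write $\phi^i$ for its $i$th iterate. Choosing preimages backwards, as usual in symbolic dynamics, we find for any $v_0,\dots,v_r\in[-0.4,0.4]$ a point $s\in[-1,1]$ with
\begin{equation}
|\phi^i(s)-v_i|\le\epsilon\quad(0\le i<r),\qquad\phi^r(s)=v_r .
\label{eq:stream}
\end{equation}

The fourth KAF is the odd amplifier $\Gamma(s)=\sum_k\operatorname{sign}(d_k)\kappa(s,d_k)$. At least $\rho/4$ dictionary elements satisfy $1/2\le\sqrt\gamma d_k\le1$, and for these $d_ke^{-\gamma d_k^2}\ge1/(e\sqrt\gamma)$. For $0\le s\le2\Delta$ we have $\gamma s^2\le1$, and so
\[
\Gamma(s)=\sum_{d_k>0}2e^{-\gamma(s^2+d_k^2)}\sinh(2\gamma sd_k)\ge\frac{s\rho\sqrt\gamma}{e^2}\ge\frac s{8\Delta}.
\]
Thus each $v\in[-1/4,1/4]$ has a preimage under $\Gamma$ of modulus at most $8\Delta|v|\le D^{-1/2}|v|$. In the other direction, $|\Gamma(s)|\le D\sqrt\gamma|s|\le D^2|s|$ for all $s$.

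\subsubsection*{The decoder}
Given signals $z_0$ and $\pi_0$, set $o_0=0$. We use $r$ layers of four neurons to compute
\begin{gather*}
z_i=\phi(z_{i-1}),\qquad\pi_i=\phi(\pi_{i-1}),\\
o_i=\theta(o_{i-1})+\psi(z_{i-1}+\pi_{i-1}).
\end{gather*}
The score is $f=2o_r-1$, obtained from the logits $\pm(o_r-1/2)$.

Take any $r$ words $\omega^0,\dots,\omega^{r-1}$. By \eqref{eq:stream}, there is $z_0\in[-\tau,\tau]$ with $|z_i-e(\omega^i)|\le\epsilon$ for all $i<r$. For each position $(j,k)$ there is also a pointer $\pi_0\in[-0.4,0.4]$, independent of the words, such that $\pi_j$ is within $\epsilon$ of $8\epsilon k$, and $\pi_i$ is within $\epsilon$ of $-1/4$ for every other $i<r$. Then $\psi(z_i+\pi_i)$ is within $\eta$ of $\omega^j_k$ if $i=j$, and within $\eta$ of $0$ otherwise. By induction, $o_i$ is within $2\eta$ of $0$ for $i\le j$, and within $2\eta$ of $\omega^j_k$ for $i>j$. Hence $f$ returns this bit with margin $1/2$.

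One neuron $\phi$ per layer carries the pointer through the memory. By \eqref{eq:stream}, a suitable input $x_3$ delivers it exactly. Therefore a memory that can output arbitrary values in $[-\tau,\tau]$ at $M$ fixed addresses $(x_1,x_2)$ yields $MrB$ shattered points.

\subsubsection*{The memory for $2\le q\le9$}
Use one layer with one neuron. Apply Lemma~\ref{lem:approx}(b) with $\Lambda=\log(\rho/(2\tau))$, so that values in $[-\tau,\tau]$ are interpolated by an admissible KAF. By \eqref{eq:N0}, $\rho/\tau\ge c(\rho\sqrt\gamma)^{1/4}$, and so $\Lambda\ge\frac15\log D$. We obtain $M\ge cN(\log D)$ and $r=q-1$, which gives $MrB\ge cn^\star$.

\subsubsection*{The memory for $q\ge10$}
Let $p=\lfloor q/10\rfloor$, $\Lambda=p\log D$ and $K=\lfloor c_1N(\Lambda)\rfloor$. Starting from $u_0=x_1$, $u_0'=x_2$ and $s_0=0$, we use $9p$ layers of five neurons to compute
\begin{gather*}
u_i=\phi(u_{i-1}),\qquad u_i'=\phi(u_{i-1}'),\\
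s_i=\Gamma(s_{i-1})+a_i(u_{i-1})-a_i(u_{i-1}').
\end{gather*}
Here $a_1,\dots,a_p$ are odd KAFs to be chosen, and $a_i=0$ for $i>p$. The output of the memory is $s_{9p}$.

For $1\le j\le p$ and $1\le k\le K$, use \eqref{eq:stream} to choose an address with $u_{j-1}=t_k$ and $u'_{j-1}=-t_k$. Since $\phi$ is even, $u_i=u_i'$ for all $i\ge j$. The KAFs $a_i$ with $i>j$ therefore contribute exactly zero at this address, and
\begin{equation}
s_{9p}=\Gamma^{9p-j}\big(\Gamma(s_{j-1})+2a_j(t_k)\big).
\label{eq:memory}
\end{equation}
The value to be stored at address $(j,k)$ has a preimage $v_{jk}$ under $\Gamma^{9p-j}$ with $|v_{jk}|\le D^{-4p}$. Choose $a_1,\dots,a_p$ in this order, using Lemma~\ref{lem:approx}(b), so that
\[
2a_j(t_k)=v_{jk}-\Gamma(s_{j-1}),\qquad1\le k\le K .
\]
The signal $s_{j-1}$ is evaluated at address $(j,k)$, and depends only on KAFs already chosen. By \eqref{eq:memory}, all values are stored exactly.

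It remains to check admissibility. Let $Z_j$ be the maximum of $|s_j|$ over all addresses, and put $Y_j=D^{-4p}+D^2Z_{j-1}$. The data interpolated by $a_j$ are bounded by $Y_j/2$. Hence $|a_j|\le Y_j$ on $[-2,2]$, and $Z_j\le3Y_j$. It follows that $Y_{j+1}\le D^3Y_j$. Since $Y_1=D^{-4p}$, we get $Y_j\le D^{-p}$ for $j\le p$, and
\[
\|a_j\|_*\le Y_je^\Lambda/\rho\le1 .
\]
With the pointer, the width is six. There are $M=pK$ addresses and $r=q-9p\ge q/10$ decoder layers, so again $MrB\ge cn^\star$. This proves part 1.

\subsubsection*{From shattering to the gap}
Let $\vc{x}$ be uniform on $M'=\min\{n,\lceil cn^\star\rceil\}$ shattered points, and let $y$ be an independent fair sign. The sample $S^-$ obtained by flipping all labels has the same law as $S$. The function $\bar l(-z)-\bar l(z)$ is odd, nondecreasing, and equal to $1/2$ at $z=1/2$. Choosing $\vc{w}$ to follow the majority label at each point gives
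\[
2U_n\ge\E\sup_{\vc{w}}\big(R_{S^-}[\vc{w}]-R_S[\vc{w}]\big)\ge\frac1{2n}\sum_{\vc{x}}\E\Big|\sum_{i:\vc{x}_i=\vc{x}}y_i\Big|.
\]
Each inner sum has second moment $n/M'\ge1$ and fourth moment at most $4(n/M')^2$. By H\"older's inequality, its mean modulus is at least $\frac12\sqrt{n/M'}$. Thus $U_n\ge\frac18\sqrt{M'/n}$, which completes the proof of Theorem~\ref{thm:main}.

\section{An example with stochastic gradient descent}
\label{sec:sgd}

We now prove Theorem~\ref{thm:sgd}. Constants may also depend on $\gamma$, so that $N_0$ has order $\log D/\log\log D$. The difficulty is that SGD could shrink the linear weights until the KAFs can no longer fit noise. We therefore add a weak oscillating signal to the labels. Losing this signal increases the risk, while keeping it forces a neuron to stay flexible.

\subsubsection*{The distribution}
Let $K$ be the largest multiple of $4$ not exceeding $c_1N_0$. Take $\vc{x}=(t,0,\dots,0)$, with $t$ uniform on the nodes $t_1,\dots,t_K$ of Lemma~\ref{lem:approx}(b). That lemma gives $\vc{w}_1\in\W$ whose score at $t_k$ is $(-1)^k\eta$. Labels are drawn from the softmax output of this network. Let $F$ be the empirical risk for the unclipped loss. Since $\bar l\le l$, both assertions follow from a lower bound on
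\[
\E\big[R[\vc{w}_T]-F(\vc{w}_T)\big]=\E[X+Y],
\]
where $X=F(\vc{w}_1)-F(\vc{w}_T)$ and $Y=R[\vc{w}_T]-R[\vc{w}_1]$.

At $t_k$, regard the conditional risk as a function of $z=(-1)^kf(t_k)$. Where clipping is inactive, it is strictly convex, with a minimum below $\log2$ at $z=\eta$. Elsewhere it exceeds $0.98$. Hence $Y\ge0$, and there is an absolute $c_2>0$ such that $z\le\eta/2$ causes an excess conditional risk of at least $4c_2$.

\subsubsection*{Small risk forces a flexible neuron}
Suppose that $Y<c_2$. Then fewer than $K/4$ nodes have $z\le\eta/2$. Selecting $K/4$ pairs $(t_{2k-1},t_{2k})$ that avoid these nodes, we obtain $K/2$ points at which $f$ alternates in sign and $|f|>\eta/2$. Let $J=K/2-1$. All terms of the divided difference at these points have the same sign, and all distances are at most $1$. Therefore $|f^{(J)}(t)|/J!\ge\eta/2$ for some $t$.

Write $f(t)=b_0+\sum_jv_ja_j(w_jt+b_j)$. Cauchy's estimate on a circle of radius $\sqrt J$ gives $|a_j^{(J)}|/J!\le D(e^\gamma/\sqrt J)^J$. For large $D$, some neuron thus satisfies
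\[
D|v_j||w_j|^J\ge\frac\eta{2h}\big(e^{-\gamma}\sqrt J\big)^J\ge K^{K/5}.
\]
Let $K'=K/(5C_1)$. For any $K'$-Lipschitz $g$ with $|g|\le1$, Lemma~\ref{lem:poly} gives a KAF with $|a(w_jt+b_j)-g(t)|\le\eta$ and
\[
\|a\|_*\le D^{-1}K^{K/5}|w_j|^{-J}\le|v_j| .
\]
So $a/v_j$ is admissible. Changing only the mixing coefficients and the output biases of $\vc{w}_T$, we can therefore approximate $g$ within $\eta$.

Call an example isolated if no other example lies within $2/K'$ of it. For $n\le K'/68$, each example fails to be isolated with probability at most $17n/K'\le1/4$. The event $\mathcal{A}$ that at least half are isolated thus has probability at least $1/2$. Let $g$ be the sum of triangular bumps of radius $1/K'$ and height $y_i$ at the isolated examples. It vanishes at the other examples. On $\mathcal{A}$, the network approximating $g$ has empirical risk at most $\frac12(l(0)+l(1))+\eta\le F(\vc{w}_1)-1/7$, because $F(\vc{w}_1)\ge\log2-\eta$.

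Let $\xi\ge0$ be the largest decrease of $F$ obtainable from $\vc{w}_T$, within $\W$, by changing only mixing coefficients and output biases. On $\mathcal{A}$ we have shown that $Y\ge c_2$ or $X\ge1/7-\xi$. Consequently
\begin{equation}
\E[X+Y]\ge\tfrac12\min\{c_2,\tfrac17\}-\E\xi-\E\max\{-X,0\}.
\label{eq:dichotomy}
\end{equation}

\subsubsection*{The optimization error}
We bound the last two terms by the Moreau envelope argument of \cite{davis2019}. Let $L$ and $\beta$ be Lipschitz and smoothness constants of the losses on $\W$. Below, $C'$ may depend on the network, but not on $\mu$ or $T$. Define
\[
\varphi(\vc{w})=\min_{\vc{u}\in\W}\big\{F(\vc{u})+\beta\|\vc{u}-\vc{w}\|_2^2\big\}.
\]
The objective is $\beta$-strongly convex, so the minimizer $\hat{\vc{w}}$ is a $2$-Lipschitz function of $\vc{w}$. It satisfies
\begin{equation}
\langle\nabla F(\hat{\vc{w}})+2\beta(\hat{\vc{w}}-\vc{w}),\vc{u}-\hat{\vc{w}}\rangle\ge0\quad(\vc{u}\in\W).
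\label{eq:opt}
\end{equation}
Put $e_t=\|\vc{w}_t-\hat{\vc{w}}_t\|_2$. Taking $\vc{u}=\vc{w}_t$ and using smoothness gives $\langle\nabla F(\vc{w}_t),\vc{w}_t-\hat{\vc{w}}_t\rangle\ge\beta e_t^2$. Use $\hat{\vc{w}}_t$ as a candidate in the definition of $\varphi(\vc{w}_{t+1})$. Since the projection in \eqref{eq:sgd} is nonexpansive, expanding the square and summing over $t$ gives
\begin{equation}
\varphi(\vc{w}_T)+2\beta^2\mu\sum_{t<T}\frac{e_t^2}t\le F(\vc{w}_1)+M_T+C'\mu^2 .
\label{eq:descent}
\end{equation}
Here $M_T$ is a centered martingale whose $t$th increment is bounded by $C'\mu/t$. In particular, $\E|M_T|\le C'\mu$.

As $\varphi\ge0$, it follows that $\sum_t(\E e_t)^2/t<\infty$. We also have $|e_{t+1}-e_t|\le3L\mu/t$. Hence $\E e_t\to0$, for otherwise $\E e_t$ would stay bounded away from zero on infinitely many disjoint intervals $[t,(1+\epsilon)t]$, with a fixed $\epsilon>0$.

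By \eqref{eq:opt} and smoothness, $\langle\nabla F(\vc{w}_T),\vc{u}-\vc{w}_T\rangle\ge-C'e_T$ for all $\vc{u}\in\W$. The function $F$ is jointly convex in the mixing coefficients and output biases, so $\xi\le C'e_T$ and $\E\xi\to0$. Finally, $F(\vc{w}_T)\le\varphi(\vc{w}_T)+Le_T$, so \eqref{eq:descent} gives $\limsup_T\E\max\{-X,0\}\le C'(\mu+\mu^2)$. For small $\mu$, inequality \eqref{eq:dichotomy} proves Theorem~\ref{thm:sgd}.

\section{Conclusions and discussion}
\label{sec:concl}

We have determined the uniform generalization gap of bounded Kafnets of fixed width, as a function of the dictionary size, the bandwidth and the depth. The cost of a larger dictionary is logarithmic at a fixed bandwidth, and at least linear when the bandwidth shrinks with the grid. Depth increases both the precision with which a parameter can be read and the number of parameters that matter.

The results are asymptotic in $D$, and they are uniform in the training time. For a fixed number of steps and very large $n$, the bound \eqref{eq:old} is still smaller than $U_n$. The SGD example uses a chosen initialization and a long training run, and we have not shown that SGD attains $U_n$ in deep networks. Whether it can find memories like that of Section~\ref{sec:lower} is open, as is the sharp dependence on the width.

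\end{document}
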